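# A proof of the convergence rate $O(1/k^2)$ of Nesterov's method by a frictionless energy balance

Claude

*Autonomous unpublished manuscript*

**1.** This note proves the main theorem of Nesterov [1], with its original line search, constant and operation counts. The objective is a convex function with Lipschitz gradient that attains its minimum on a real Hilbert space $E$.

The proof rests on one substitution. Put the origin at a minimizer and multiply the $k$th point by the method's own coefficient $a_k^2$. Extrapolation then becomes motion at constant velocity, and the objective becomes a potential that can only sink with time. The theorem says that a particle cannot climb higher than its initial kinetic energy allows.

The shortest earlier proofs known to me must supply a weighted sum of inequalities, a comparison point, or a coordinate frame that follows the iterates. This proof only compares consecutive positions of the particle. The simplification lies in this structure: the decreasing quantity is still that of [1], and the number of elementary inequalities is not reduced.

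**2.** Let $f$ be a convex differentiable function on $E$, and suppose that for some $L>0$

$$\|f'(x)-f'(y)\|\le L\|x-y\|,\qquad x,y\in E. \tag{1}$$

Integration along a segment gives

$$f(y)\le f(x)+\langle f'(x),y-x\rangle+\tfrac12L\|y-x\|^2. \tag{2}$$

The method of [1] is as follows.

0) Take $y_0,z\in E$ with $f'(z)\ne f'(y_0)$, and set

$$a_0=1,\qquad x_{-1}=y_0,\qquad \alpha_{-1}=\frac{\|y_0-z\|}{\|f'(y_0)-f'(z)\|}. \tag{3}$$

1) Iteration $k\ge0$.

a) Let $\alpha_k$ be the first of the numbers $2^{-i}\alpha_{k-1}$, $i=0,1,\dots$, for which the point $x_k=y_k-\alpha_kf'(y_k)$ satisfies

$$f(x_k)\le f(y_k)-\tfrac12\alpha_k\|f'(y_k)\|^2. \tag{4}$$

b) Set

$$a_{k+1}=\frac{1+\sqrt{4a_k^2+1}}{2},\qquad y_{k+1}=x_k+\frac{a_k-1}{a_{k+1}}(x_k-x_{k-1}). \tag{5}$$

(The English translation of [1] has $i>0$ and omits the norm in the denominator of (3). Both are misprints.)

Three short analyses of this iteration are known to me. The first [1–3] compares the new point with $x_{k-1}$ and with a minimizer $x^*$, adds the two inequalities with suitable weights, and recognizes a difference of squares. The second [4, 5] proves a three-point inequality and applies it at $(1-a_k^{-1})x_{k-1}+a_k^{-1}x^*$. The third [6, §4.5], credited there to its reference 47, reads the method as gradient descent on functions reparametrized around the current iterate.

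The dilation used below is due to Suh, Roh and Ryu [7]. They applied it to the differential equation of [8], obtained a conservation law, and then built a discretization of their own. What I have not found elsewhere is that the dilation by $a_k^2$ removes the friction exactly from the original method (3)–(5), so that the energy argument applies to it directly, line search included.

**Theorem 1** (Nesterov). *Let $f$ be convex, satisfy (1), and attain its minimum $f^*$ at $x^*$. Put $C=4L\|y_0-x^*\|^2$. Then the method (3)–(5) has the following properties.*

*1) For every $k\ge0$,*

$$f(x_k)-f^*\le\frac{C}{(k+2)^2}. \tag{6}$$

*2) For every $\varepsilon>0$, it reaches a point with $f-f^*\le\varepsilon$ after its iterations have used at most*

*a) $N=\lfloor\sqrt{C/\varepsilon}\rfloor$ gradients;*

*b) $2N+\lfloor\log_2(2L\alpha_{-1})\rfloor$ function values.*

As in [1], the gradient $f'(z)$ used in the initialization is not counted.

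**Proof.** By (2), the test (4) accepts every step not exceeding $1/L$. By (1), $\alpha_{-1}\ge1/L$. Also, (5) gives $a_{k+1}\ge a_k+\frac12$. Writing $a_{-1}=0$, we therefore have, for $k\ge0$,

$$\alpha_{k-1}\ge\alpha_k\ge\frac1{2L},\qquad a_k\ge\frac{k+2}2,\qquad a_k^2-a_k=a_{k-1}^2. \tag{7}$$

The method is unaffected by translating $E$ or adding a constant to $f$, so assume $x^*=0$ and $f^*=0$. Define positions, velocities and potentials by

$$X_k=a_k^2x_k,\qquad Y_k=a_k^2y_k,\qquad V_k=\frac{X_k-X_{k-1}}{a_k},\qquad U_k(X)=\alpha_ka_k^2\,f\!\left(\frac X{a_k^2}\right).$$

The particle starts at $X_{-1}=0$ with velocity $V_{-1}=y_0$.

*Extrapolation preserves the velocity.* By the last relation in (7),

$$V_k=x_k+(a_k-1)(x_k-x_{k-1}),\qquad \frac{Y_{k+1}-X_k}{a_{k+1}}=x_k+a_{k+1}(y_{k+1}-x_k).$$

These are equal by (5). Put $G_k=U_k'(Y_k)=\alpha_kf'(y_k)$, so that the gradient step reads $X_k=Y_k-a_k^2G_k$. Thus, for all $k\ge0$,

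$$Y_k=X_{k-1}+a_kV_{k-1},\qquad V_k=V_{k-1}-a_kG_k, \tag{8}$$

where the first equality for $k=0$ is just $Y_0=y_0$.

*A step creates no energy.* Use (4) multiplied by $\alpha_ka_k^2$, and then the convexity of $U_k$ together with (8):

$$\begin{aligned}
U_k(X_k)&\le U_k(Y_k)-\tfrac12\|a_kG_k\|^2\\
&\le U_k(X_{k-1})+\langle a_kG_k,V_{k-1}\rangle-\tfrac12\|a_kG_k\|^2\\
&=U_k(X_{k-1})+\tfrac12\|V_{k-1}\|^2-\tfrac12\|V_k\|^2.
\end{aligned}\tag{9}$$

*The potential sinks.* Since $f$ is convex and $f(0)=0$, the quantity $t\,f(X/t)$ does not increase with $t>0$. Since also $f\ge0$ and $\alpha_k\le\alpha_{k-1}$,

$$U_k\le U_{k-1},\qquad k\ge1. \tag{10}$$

By (9) and (10), the energy $U_k(X_k)+\frac12\|V_k\|^2$ never exceeds its starting value $U_0(0)+\frac12\|V_{-1}\|^2=\frac12\|y_0\|^2$. But $U_k(X_k)=\alpha_ka_k^2f(x_k)$. In the original coordinates this gives

$$f(x_k)-f^*\le\frac{\|y_0-x^*\|^2}{2\alpha_ka_k^2}, \tag{11}$$

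and (6) follows from (7).

For part 2, the first $N$ iterations produce $x_{N-1}$, whose error is at most $C/(N+1)^2<\varepsilon$. This holds also for $N=0$, since (2) gives $f(y_0)-f^*\le C/8$. Each iteration uses one gradient and two function values, and one more value for each halving of the step. By (7), there are at most $\log_2(2L\alpha_{-1})$ halvings in all. ∎

The three parts of the argument use different hypotheses. The identities (8) need the recurrence for $a_k$ but no property of $f$. Given (8), inequality (9) needs neither the recurrence nor the optimality of the origin. Inequality (10) is the classical monotonicity of the perspective of a convex function, and it holds at every point of $E$, with no reference to the trajectory.

This separation also explains (5). Take any increasing sequence with $a_0=1$, and define $y_{k+1}$ by constant velocity:

$$\frac{Y_{k+1}-X_k}{a_{k+1}}=\frac{X_k-X_{k-1}}{a_k}.$$

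Then (9)–(11) remain true, but the rule depends on the position of the origin, which is the unknown $x^*$. The dependence disappears exactly when $(a_k^2-a_{k-1}^2)/a_k$ is the same for all $k$. Its value at $k=0$ is $1$, and this forces both formulas in (5).

When the substitution is undone, twice the energy is the quantity shown to decrease in [1], and convexity is used at the same points as in [4, 5]. Up to the factor $\alpha_k$, the moving functions of [6] are the functions $v\mapsto U_k(X_{k-1}+a_kv)$. The proof is thus a simpler route to the known estimate, and not a new combination of inequalities.

The two supplements to Theorem 1 given in [1] follow from (11). If $L$ is known, the choice $\alpha_k\equiv1/L$ halves $C$ and requires no function values. If $f(x)-f^*\ge\frac12\mu\|x-x^*\|^2$ for all $x$, with $\mu>0$ known, stop as soon as $(k+2)^2\ge8/(\mu\alpha_k)$. By (7), this takes at most $4\sqrt{L/\mu}$ iterations, and then

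$$f(x_k)-f^*\le\tfrac14\mu\|y_0-x^*\|^2\le\tfrac12\bigl(f(y_0)-f^*\bigr).$$

Each such run, restarted from the last point, therefore halves the error.

**3.** The same substitution handles the constrained problem of [1],

$$\min\{\varphi(x)\mid x\in Q\},\qquad \varphi(x)=F(\bar f(x)),\qquad \bar f=(f_1,\dots,f_m). \tag{12}$$

Here $Q\subseteq E$ is closed and convex, and $F(u)=\max_{\lambda\in\Lambda}\langle\lambda,u\rangle$ for a nonempty compact convex set $\Lambda\subset\mathbb R^m$. Each $f_j$ is convex and has an $L_j$-Lipschitz gradient. If $\lambda_j<0$ for some $\lambda\in\Lambda$, we require that $f_j$ be affine and take $L_j=0$. Then $\varphi$ is convex. Put $M=F(L_1,\dots,L_m)$ and, for $A>0$,

$$\Phi(y,A,u)=F\bigl(\bar f(y)+\bar f'(y)(u-y)\bigr)+\tfrac12A\|u-y\|^2.$$

Multiply the tangent inequality and (2) for each $f_j$ by $\lambda_j$, sum over $j$, and maximize over $\Lambda$. For negative $\lambda_j$ both inequalities are equalities, so we obtain

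$$\varphi(u)+\tfrac12(A-M)\|u-y\|^2\le\Phi(y,A,u)\le\varphi(u)+\tfrac12A\|u-y\|^2. \tag{13}$$

The function $\Phi(y,A,\cdot)$ is continuous and $A$-strongly convex, so it has a unique minimizer $T(y,A)$ on $Q$. The method is as follows.

0) Take distinct $y_0,z\in E$. Set $a_0=1$, $x_{-1}=y_0$ and $A_{-1}=F(l_1,\dots,l_m)$, where $l_j=\|f_j'(y_0)-f_j'(z)\|/\|y_0-z\|$. Note that $A_{-1}\le M$.

1) Iteration $k\ge0$.

a) Let $A_k$ be the first of the numbers $2^iA_{k-1}$, $i=0,1,\dots$, for which the point $x_k=T(y_k,A_k)$ satisfies

$$\varphi(x_k)\le\Phi(y_k,A_k,x_k). \tag{14}$$

b) Define $a_{k+1}$ and $y_{k+1}$ by (5).

**Theorem 2** (Nesterov). *Under the assumptions of this section, let (12) have a solution $x^*$ and let $A_{-1}>0$. Put $C_1=4M\|y_0-x^*\|^2$.*

*1) For every $k\ge0$, $\ \varphi(x_k)-\varphi(x^*)\le C_1/(k+2)^2$.*

*2) Let $0<\varepsilon\le C_1$, $N=\lfloor\sqrt{C_1/\varepsilon}\rfloor$ and $D=\lceil\log_2(M/A_{-1})\rceil$. The iterations reach accuracy $\varepsilon$ with at most*

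*a) $N+D$ computations of $T$;*

*b) $N$ evaluations of $\bar f'$;*

*c) $2N+D$ evaluations of $\bar f$.*

The logarithm is rounded up because the last doubling may overshoot $M$. The counts a) and c) may therefore exceed by one those printed in the translation of [1].

**Proof.** By (13), the test (14) accepts every $A\ge M$. Hence $A_k\le2M$, and there are at most $D$ doublings.

Move the origin to $x^*$, and subtract $\varphi(x^*)$ from $\varphi$ and $\Phi$. Define $X_k,Y_k,V_k,U_k$ as before, with $\varphi$ in place of $f$ and $\alpha_k=1/A_k$. The first identity in (8) depends only on (5), so it still holds. Since $0\in Q$ and $\varphi\ge0$ on $Q$, the sets $a_k^2Q$ increase with $k$, and (10) holds on $a_{k-1}^2Q$.

Write the previous position as $X_{k-1}=a_k^2u$, where $u\in Q$. By (14), strong convexity and (13),

$$\varphi(x_k)+\tfrac12A_k\|x_k-u\|^2\le\Phi(y_k,A_k,u)\le\varphi(u)+\tfrac12A_k\|y_k-u\|^2.$$

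Here $a_k(x_k-u)=V_k$ and $a_k(y_k-u)=V_{k-1}$. Multiplying by $a_k^2/A_k$ gives the conclusion of (9). So (11) holds for $\varphi$, and part 1 follows from $A_k\le2M$ and $a_k\ge(k+2)/2$.

For part 2, $N$ iterations suffice. Each uses one computation of $T$, one evaluation of $\bar f'$ and two of $\bar f$. Each doubling adds one computation of $T$ and one evaluation of $\bar f$. ∎

**Literature**

1. Nesterov Yu. E. A method of solving a convex programming problem with convergence rate $O(1/k^2)$. Dokl. Akad. Nauk SSSR 269 (1983), 543–547.
2. Beck A., Teboulle M. A fast iterative shrinkage-thresholding algorithm for linear inverse problems. SIAM J. Imaging Sci. 2 (2009), 183–202.
3. Chewi S. Lectures on optimization. arXiv:2605.07006, 2026, §5.3.
4. Tseng P. On accelerated proximal gradient methods for convex-concave optimization. Manuscript, 2008.
5. Habring A. Lecture notes: convex optimization. arXiv:2607.11664, 2026, §6.2.
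6. Gasnikov A. V., Gornov A. Yu., Dvinskikh D. M., Dorn Yu. V., Kamzolov D. I., Maximov Yu. V., Matyukhin V. V., Hildebrand R. F. How to look inside the black box: a survey of Yu. E. Nesterov's contributions. arXiv:2611.07114, 2026.
7. Suh J. J., Roh G., Ryu E. K. Continuous-time analysis of accelerated gradient methods via conservation laws in dilated coordinate systems. Proc. ICML, 2022.
8. Su W., Boyd S., Candès E. J. A differential equation for modeling Nesterov's accelerated gradient method: theory and insights. J. Mach. Learn. Res. 17 (2016), no. 153, 1–43.
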